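# Learning with a unilateral constraint: the length of Gaussian kernel expansions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many terms a Gaussian kernel expansion needs in order to learn from $\ell$ examples under the hard constraint $f\ge0$. We use the quadratic loss and a regularization parameter $\lambda\in(0,1]$. The expansions have the width of the kernel, arbitrary centres and weights, and no constant offset. When the input dimension may grow with $\ell$, and $\lambda$ is fixed, the worst-case length needed to come within a constant factor of the optimum is $\exp(\ell^{1/2+o(1)})$. For every $\varepsilon>0$ and all large $\ell$, we construct training sets on which every non-negative expansion with at most $\exp(\ell^{1/2-\varepsilon})$ terms misses the optimum by a factor $\ell^{\delta}$, where $\delta=\delta(\varepsilon)>0$. Conversely, $\exp(O(\sqrt\ell\log^2\ell))$ terms always suffice. We also bound the length when a small violation of the constraint is accepted.

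**Key words:** kernel machines; unilateral constraints; representer theorem; lower bounds.

## 1 Introduction

The representer theorem [2] reduces learning from $\ell$ examples to an expansion with $\ell$ terms. Gori and Melacci [1] showed that this survives linear bilateral constraints, and that it already fails for the unilateral constraint $f\ge0$. They proposed to approximate the solution by an expansion on a finite set of points. Later work represents the solution through constraint reactions [3], tightens the constraint on a covering of the domain [4], or replaces the hypothesis space with sums of squares [5]. Both [4] and [5] point out that coverings become expensive in high dimension. That is a limitation of one method, and it leaves open whether well-chosen centres could restore a short expansion. We know of no published result that determines the necessary length.

We answer this question for the Gaussian kernel, which is the one used in the experiments of [1]. For the quadratic loss, fixed $\lambda\in(0,1]$, unrestricted dimension and no offset, the worst-case length is $\exp(\ell^{1/2+o(1)})$. The lower bound concerns all expansions, however they are computed. It holds with noiseless labels, uses no complexity assumption, and rules out even a small polynomial approximation factor. The upper bound shows that the exponent $1/2$ is exact. In dimension $d$ it is exponential only in $\sqrt d$, up to logarithms, whereas a covering is exponential in $d$.

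The hard target is a quartic polynomial times a Gaussian, corrected on the sparse region where the polynomial is negative. Exponentially many kernels make this correction at almost no cost in norm. A short expansion, however, behaves on that region like a function of low degree, and the examples exclude every cheap correction of low degree.

Several ideas are borrowed. The gap between a full norm and its low-degree part comes from the low-degree method in hypothesis testing [6]. Bounding sums of powers through flattenings is classical [7], and a rank argument for Gaussian sums in one variable appears in [8]. The comparison of small representations with low-degree ones is in the spirit of [9]. Lemma 1 is the usual cutting-plane argument (see e.g. [10]).

## 2 Learning with finite expansions

Let $g(x)=e^{-|x|^2/2}$ and $g_z=g(\cdot-z)$, and let $\mathcal H$ be the reproducing kernel Hilbert space of this kernel on $\mathbb R^d$. Note that $|f(x)|\le\|f\|$. Given examples $(x_k,y_k)$, $k=1,\dots,\ell$, and $\lambda>0$, we set

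$$E(f)=\sum_{k=1}^{\ell}(f(x_k)-y_k)^2+\lambda\|f\|^2,\qquad E^*=\min\{E(f):f\in\mathcal H,\ f\ge0\text{ on }\mathbb R^d\}.\tag{1}$$

An *expansion of length* $N$ is a function $\sum_{j=1}^Na_jg_{u_j}$, with arbitrary $a_j\in\mathbb R$ and $u_j\in\mathbb R^d$.

The map $f\mapsto F=f/g$ is an isometry from $\mathcal H$ onto the real Fock space (see [11]). This is the space of power series in which monomials are orthogonal and $\|x^a\|^2=a!$. Its kernel is $\kappa_z(x)=e^{z\cdot x}$, so that

$$\langle F,\kappa_z\rangle=F(z),\qquad g_z/g=g(z)\kappa_z.$$

We write $F_{[m]}$ for the homogeneous part of degree $m$, and $F_{\le J}$, $F_{>J}$ for the sums of these parts over $m\le J$ and $m>J$. If $F_{[m]}(x)=\langle B,x^{\otimes m}\rangle$ with $B$ a symmetric tensor, then $\|F_{[m]}\|^2=m!\,|B|^2$.

## 3 Approximation under unilateral constraints

Let us first accept a violation of size $\tau$.

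**Lemma 1.** *Let $\Omega\subseteq\mathbb R^d$ and $\tau>0$. There is a function*

$$f=\sum_{k=1}^\ell w_kg_{x_k}+\sum_{i=1}^{j}\mu_ig_{z_i},\qquad w_k=\frac{y_k-f(x_k)}{\lambda},\quad\mu_i\ge0,\quad z_i\in\Omega,$$

*such that $j\le E^*/(\lambda\tau^2)$, $E(f)\le E^*$, and $f\ge-\tau$ on $\Omega$.*

*Proof.* Let $f_j$ minimize $E$ under the constraints $f(z_1),\dots,f(z_j)\ge0$, starting with $j=0$. The Kuhn–Tucker conditions give $f_j$ the stated form, and $E(f_j)\le E^*$. If $f_j(z)<-\tau$ for some $z\in\Omega$, set $z_{j+1}=z$. Strong convexity gives

$$E(f_{j+1})\ge E(f_j)+\lambda\|f_{j+1}-f_j\|^2\ge E(f_j)+\lambda\tau^2.$$

Hence the process stops within $E^*/(\lambda\tau^2)$ steps. ∎

To obtain exact feasibility we use Richter's theorem [12]: the integrals of $m$ integrable functions against a finite positive measure are reproduced by a positive measure with at most $m$ atoms. For an integer $D\ge1$, let $\Pi=\binom{d+D}{D}$.

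**Lemma 2.** *Let $\nu$ be a positive measure with $b=\int e^{|u|^2}d\nu<\infty$. There is a positive measure $\nu'$ with at most $\Pi+1$ atoms, with the same moments as $\nu$ up to degree $D$, and such that*

$$\Big\|\int\kappa_u\,d\nu'-\int\kappa_u\,d\nu\Big\|\le2^{1-D/2}b.$$

*Proof.* Apply Richter's theorem to $e^{|u|^2}$ and the monomials of degree at most $D$. The parts of degree at most $D$ cancel, and $\|(\kappa_u)_{>D}\|^2=\sum_{m>D}|u|^{2m}/m!\le2^{-D}e^{2|u|^2}$. ∎

**Lemma 3.** *Let $L\ge1$ be an integer, $R^2=8eL\sqrt d$, and $D\ge10L\sqrt d$. There is an expansion $\beta$ of length at most $2(\Pi+1)$ such that $\|\beta\|\le2$, $\beta\ge g$ everywhere, and $\beta(x)\ge e^Lg(x)$ for $|x|\ge R$.*

*Proof.* Let $\nu$ be the normal law $N(0,\sigma^2I)$ with $\sigma^2=1/(4\sqrt d)$. Then

$$\int e^{|u|^2}d\nu=(1-2\sigma^2)^{-d/2}\le e^{\sqrt d/2},\qquad\Big\|\int\kappa_u\,d\nu\Big\|^2=(1-\sigma^4)^{-d/2}\le e^{1/16}.$$

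Take $\nu'$ from Lemma 2 and set $\beta(x)=g(x)\int\cosh(u\cdot x)\,d\nu'(u)$. Its norm is at most $e^{1/32}+2^{1-D/2}e^{\sqrt d/2}\le2$. Since $\cosh s\ge1+s^{2L}/(2L)!$ and the moments of degree $0$ and $2L$ are preserved,

$$\beta(x)/g(x)\ge1+(\sigma^2|x|^2/2)^L/L!.$$

For $|x|\ge R$ the last term is at least $(eL)^L/L!\ge e^L$. ∎

**Theorem 1.** *Consider any $\ell$ examples in $\mathbb R^d$, any $\lambda>0$, and any $\eta\in(0,1]$. Let*

$$d'=\min(d,\ell),\quad\Lambda=1+\ell/\lambda,\quad L=\lceil\ln(12\ell\Lambda/\eta)\rceil,\quad D=\lceil110L\sqrt{d'}\rceil.$$

*There is an expansion $\varphi\ge0$ with $E(\varphi)\le(1+\eta)E^*$ whose length is at most $7\ell\binom{d'+D}{D}$. If $\lambda,\eta\ge\ell^{-O(1)}$, this length is $\exp(O(\sqrt\ell\log^2\ell))$.*

*Proof.* The inputs lie in a subspace of dimension $d'$. Restriction to it preserves non-negativity and does not increase the norm. An expansion with centres in the subspace keeps its norm and its non-negativity when viewed on $\mathbb R^d$. So we may assume $d=d'$. If $E^*=0$, all labels vanish and we take $\varphi=0$. Otherwise we rescale the labels so that $E^*=\lambda$.

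Take $R$ and $\beta$ from Lemma 3. Let $\Omega$ be the union of the closed balls of radius $R$ around the $x_k$, and let $\tau=4\ell\sqrt\Lambda\,e^{R^2}2^{-D/2}$. Lemma 1 gives $f=\sum_kw_kg_{x_k}+p$, where $p=\sum_i\mu_ig_{z_i}$. From $E(f)\le\lambda$ we get

$$\|f\|\le1,\qquad\sum_k|w_k|\le\sqrt\Lambda,\qquad\|p\|\le2\sqrt\Lambda.$$

Assign each $z_i$ to a ball that contains it, and split $p=\sum_kp_k$ accordingly. Then $p_k(x_k+x)=g(x)\int\kappa_u(x)\,d\nu_k(u)$, where $\nu_k$ is a positive measure on $\{|u|\le R\}$. Its mass is $p_k(x_k)\le p(x_k)\le2\sqrt\Lambda$. Applying Lemma 2 to each $\nu_k$ gives an expansion $p'\ge0$ of length at most $\ell(\Pi+1)$ with $\|p-p'\|\le\tau$.

The function $\sum_kw_kg_{x_k}+p'$ is at least $-2\tau$ on $\Omega$, and it is at least $-\sum_k|w_k|g_{x_k}$ everywhere. By Lemma 3,

$$\varphi=\sum_kw_kg_{x_k}+p'+\sum_k\big(e^{-L}|w_k|+2\tau e^{R^2/2}\big)\beta(\cdot-x_k)$$

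is therefore non-negative both inside and outside $\Omega$. Its length is at most $\ell+3\ell(\Pi+1)\le7\ell\Pi$. Since $3R^2/2\le33L\sqrt d$ and $2^{-D/2}\le e^{-38L\sqrt d}$,

$$\|\varphi-f\|\le2\sqrt\Lambda\,e^{-L}+20\ell^2\sqrt\Lambda\,e^{3R^2/2}2^{-D/2}\le3\sqrt\Lambda\,e^{-L}\le\frac{\eta}{4\sqrt\Lambda}.$$

Finally, $\sqrt{E(\varphi)}\le\sqrt{E(f)}+\sqrt{\lambda\Lambda}\,\|\varphi-f\|\le(1+\eta/4)\sqrt\lambda$. The last claim follows from $\Pi\le(d'+1)^D$. ∎

## 4 A hard learning task

Fix $\Delta=2^{20}$, $\alpha=2^{-14}$, and an integer $T\ge2^{23}$. The integer $q$ tends to infinity, and all statements below are for $q$ large in terms of $T$. The constants in $O(\cdot)$ and the rates in $o(\cdot)$ depend only on $T$. We set $n=q^{T-10}$ and $r^2=\alpha\ln q$.

By Friedman's theorem [13], for all large $n$ there is a simple $\Delta$-regular graph $\Gamma$ on $n$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt\Delta$. A vertex set $U$ therefore spans at most $\Delta|U|^2/(2n)+\sqrt\Delta|U|$ edges. This has two consequences.

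- **(G1)** If $|U|\le2n/\sqrt\Delta$, then $U$ spans at most $2\sqrt\Delta|U|$ edges.
- **(G2)** If $|U|\le n/2$, then at least $|U|$ edges leave $U$.

THE INPUT SPACE

Orient the edges of $\Gamma$ arbitrarily. A *block* is a pair $i=(\gamma,t)$, where $\gamma=uv$ is an edge and $t\in[T]$. There are $K=T\Delta n/2$ blocks. To the block $i$ we attach the $T+1$ *positions*

$$I_i=\{(v,1),\dots,(v,t)\}\cup\{(u,t),\dots,(u,T)\}.$$

The input space has one coordinate for each pair $(i,a)$ with $a\in[q]^{I_i}$. Thus $d=Kq^{T+1}$.

These coordinates are the arcs of a butterfly network placed on each edge $\gamma=uv$. The network has layers $0,\dots,T$, each a copy of the set of words $[q]^T$. Layer $0$ is attached to $u$ and layer $T$ to $v$. The arc $(\gamma,t,a)$ leaves the word

$$\big(a(v,1),\dots,a(v,t-1),a(u,t),\dots,a(u,T)\big)$$

in layer $t-1$, and replaces its $t$-th letter with $a(v,t)$. Exactly one path joins any word in layer $0$ to any word in layer $T$.

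Let $\omega$ assign independent uniform letters in $[q]$ to all positions. Let $z_i$ be $r$ times the unit vector of the coordinate $(i,\omega|_{I_i})$, and set $z=\sum_iz_i$. Then $z/r$ is the indicator of the union, over all edges $uv$, of the paths from $\omega(u,\cdot)$ to $\omega(v,\cdot)$.

For a set $W$ of blocks, let $I(W)=\bigcup_{i\in W}I_i$. For any fixed value $z'$ of $z$,

$$\Pr(z_i=z_i'\text{ for all }i\in W)=q^{-|I(W)|}.\tag{2}$$

In particular, the law of $z\cdot z'$ does not depend on $z'$. We call $W$ *small* if $|W|\le n/\sqrt\Delta$, and *core* if $|I(W)|\le T+20$. The empty set is both.

**Lemma 4.** *If $W\neq\emptyset$, then $|I(W)|\ge T+|W|/\Delta$. If $W$ is also small, then $|I(W)|\ge T+4\alpha|W|$.*

*Proof.* For $t\in[T]$, let $U_t=\{u:(u,t)\in I(W)\}$, and let $m_t$ be the number of edges $\gamma$ with $(\gamma,t)\in W$. The set $U_t$ is non-empty and contains both ends of these $m_t$ edges.

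If $m_t>0$, the number of such ends is at least $\max(2,2m_t/\Delta)\ge1+m_t/\Delta$. If $W$ is small, (G1) shows that it is at least $\max(2,m_t/(2\sqrt\Delta))\ge1+4\alpha m_t$. Summing over $t$ proves both claims. ∎

**Lemma 5.** *(a) We have $\sum_Wq^{|W|/(2\Delta)-|I(W)|}\le2$.*

*(b) The sum of $q^{\alpha|W|-|I(W)|}$ is $1+o(1)$ over all small sets, and $o(q^{-20})$ over the small sets that are not core.*

*(c) There are $O(K)$ core sets. Each is small and satisfies $|W|\le20\Delta$ and $\alpha|W|\le5$.*

*Proof.* Call two blocks adjacent if they share a position. A block has at most $2\Delta T$ neighbours, so there are at most $KC^s$ connected sets of $s$ blocks, with $C=C(T)$. The summands in (a) and (b) are multiplicative over connected components. If a class of connected sets has total weight $\zeta$, the sets formed by $j$ components from that class have total weight at most $\zeta^j/j!$. Note also that $Kq^{-T}=O(q^{-10})$.

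For (a), Lemma 4 bounds the weight of the connected sets by $Kq^{-T}\sum_{s\ge1}(Cq^{-1/(2\Delta)})^s=o(1)$.

For (b), the small connected sets weigh at most $Kq^{-T}\sum_{s\ge1}(Cq^{-3\alpha})^s=o(q^{-10})$. Hence the small disconnected sets weigh $o(q^{-20})$. If $W$ is small, connected and not core, averaging $|I(W)|\ge T+20$ with Lemma 4 gives $|I(W)|\ge T+10+2\alpha|W|$. These sets weigh at most $Kq^{-T-10}\sum_{s\ge1}(Cq^{-\alpha})^s=o(q^{-20})$.

For (c), a disconnected set has $|I(W)|\ge2T$, so non-empty core sets are connected. Lemma 4 gives the size bounds, and the count follows. ∎

THE TARGET FUNCTION

For $\xi\in\mathbb R^d$, let $\xi(\gamma,u,w)$ be the sum of $\xi$ over the $q$ arcs of $\gamma$ that meet the word $w$ in the layer attached to $u$. Let $A\xi$ be the vector of the following differences:

- inflow minus outflow, at each node of the layers $1,\dots,T-1$;
- $\xi(\gamma,u,w)-\xi(\gamma',u,w)$, for each vertex $u$, word $w$, and pair of edges $\gamma,\gamma'$ at $u$.

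The entries of $A$ are $0,\pm1$. There are $2q$ non-zero entries in each row and at most $\Delta$ in each column, so $\|A\|^2\le2\Delta q$. Moreover, $Az=0$.

A set $S$ of $s$ arcs is *balanced* if $K/3\le s\le2q^{10}K$ and $|A\mathbf1_S|^2\le40\Delta s/q$.

**Lemma 6.** *There are at most $q^{\alpha s/5}$ balanced sets of size $s$.*

*Proof.* Let $S$ be balanced. The vector $A\mathbf1_S$ has integer entries, so its $\ell_1$ norm is $O(s/q)$. At each inner node, pair as many incoming arcs of $S$ as possible with outgoing ones. This splits $S$ into paths. Call a path *complete* if it runs from layer $0$ to layer $T$. Every other path has an unpaired end at an inner node, so the incomplete paths contain $O(s/q)$ arcs in total.

There are at most $s/T$ complete paths. Let $p(\gamma,u,w)$ count those in the network of $\gamma$ that end at the word $w$ on the side of $u$. Then

$$\sum_{u,w}\ \sum_{\gamma,\gamma'\ni u}|p(\gamma,u,w)-p(\gamma',u,w)|=O(s/q).\tag{3}$$

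If a pair $(u,w)$ is an end of some complete path, then either it is an end of at least $\Delta$ of them or it contributes to (3). So there are at most $2s/(\Delta T)+O(s/q)$ such pairs.

Let $p(\gamma)$ be the number of complete paths of $\gamma$, and let $P_u=\sum_{\gamma\ni u}p(\gamma)$. For $\gamma\ni u$ we have $|P_u-\Delta p(\gamma)|\le\sum_{\gamma'\ni u}|p(\gamma')-p(\gamma)|$. Hence (3) gives $\sum_{uv}|P_u-P_v|=O(s/q)$, where the sum runs over the edges.

Put $\theta=4\Delta q^{10}$. Since $\sum_uP_u\le2s/T\le\theta n/2$, every level set $\{u:P_u>b\}$ with $b\ge\theta$ has at most $n/2$ vertices. Integrating (G2) over $b\ge\theta$ yields

$$\sum_{u:P_u>2\theta}P_u\le2\sum_u(P_u-\theta)_+\le2\sum_{uv}|P_u-P_v|=O(s/q).$$

Call a complete path of $uv$ *regular* if $P_u,P_v\le2\theta$. All but $O(s/q)$ arcs of $S$ lie on regular paths. Thus $S$ is determined by three pieces of data.

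1. The arcs outside the regular paths. There are $(d+1)^{O(s/q)}=q^{o(s)}$ choices.
2. The set $Y$ of ends $(u,w)$ of regular paths. It has at most $2\theta$ words at each vertex. Since $nq^T<q^{2T}$, there are at most $q^{4s/\Delta+o(s)}$ choices.
3. The regular paths. They are at most $s/T$ of the complete paths with both ends in $Y$, which number at most $(K/T)(2\theta)^2\le12\theta^2s/T$. There are at most $(12e\theta^2)^{s/T}=q^{20s/T+o(s)}$ choices.

The claim follows because $4/\Delta+20/T\le\alpha/8$. ∎

Writing $\xi=x/r$ and $\rho=|\xi|^2/K$, we define

$$Q=\sum_{a=1}^d\xi_a^2(\xi_a-1)^2+|A\xi|^2,\qquad F_0(x)=(2\rho-1)(q^{-10}\rho-1)+\frac{q^2Q}{K},$$

$$F_1=\sum_{S\text{ balanced}}q^{-0.9\alpha|S|}\kappa_{r\mathbf1_S},\qquad F=F_0+F_1,\qquad f=gF.$$

**Proposition 1.** *We have $0\le f\le2$, $\|f\|^2=O(q^{17})$, and $\|F_1\|=o(1)$. Moreover, $F_0(z)=-1+q^{-10}$ for every value of $z$.*

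*Proof.* At $x=z$ we have $\rho=1$ and $Q=0$, which gives the last claim. Since $\|\kappa_{r\mathbf1_S}\|=q^{\alpha|S|/2}$, Lemma 6 gives $\|F_1\|\le\sum_{s\ge K/3}q^{-\alpha s/5}=o(1)$.

As $r\ge1$, the norm of a polynomial in $\xi$ is at most that of the same polynomial in $x$. The squared norms of $|x|^2$ and $|x|^4$ are $2d$ and $8d(d+2)$. That of $\sum_ax_a^2(x_a-1)^2$ is $O(d)$, and that of $|Ax|^2$ is $2\operatorname{tr}(A^\top A)^2=O(dq^2)$. Since $d/K^2=O(q^{11})$,

$$\|F_0\|^2=O(1+q^{11}+q^{-20}q^{22}+q^4q^2q^{11})=O(q^{17}).$$

Also $|F_0(x)-1|=O(q^3(1+|x|^4)/K)$. Hence $\sup|f-g|=o(1)$, and $f\le2$.

It remains to prove $F(x)\ge0$ at a point where $F_0(x)<0$. At such a point,

$$1/2<\rho<q^{10},\qquad Q\le2|\xi|^2/q^2,\qquad F_0(x)\ge-2q^{10}.$$

Let $S=\{a:\xi_a>1/2\}$ and $s=|S|$. Then $|\xi-\mathbf1_S|^2\le4Q\le8|\xi|^2/q^2$. Therefore $s=(1+o(1))|\xi|^2$ and $\mathbf1_S\cdot\xi\ge0.95s$. Furthermore,

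$$|A\mathbf1_S|^2\le2Q+2\|A\|^2\cdot4Q\le40\Delta s/q.$$

So $S$ is balanced, and its term alone gives $F_1(x)\ge q^{0.05\alpha s}\ge q^{\alpha K/60}\ge2q^{10}$. ∎

THE TRAINING SET

For each core set $W$, each $W'\subseteq W$, and each assignment of letters to $I(W)$, list the corresponding point $\sum_{i\in W'}z_i$ exactly $q^{T+20-|I(W)|}$ times. These are the inputs $x_k$, and the labels are $y_k=f(x_k)$. Each pair $(W,W')$ contributes $q^{T+20}$ inputs. By Lemma 5(c), there are $O(q^{2T+10})$ examples, and $|x_k|^2\le5\ln q$ for all $k$.

## 5 Lower bounds under unilateral constraints

Let $J=\lfloor2^{-36}n\ln q\rfloor$ and $h=2^{13}$. The function $M=\mathbb E\,\kappa_z$ represents averaging over $z$, so that $\langle\Phi,M_{\le J}\rangle=\mathbb E\,\Phi_{\le J}(z)$. We first show that the examples nearly determine this average.

**Lemma 7.** *We have $\|M_{\le J}\|^2\le2$. For every $\psi\in\mathcal H$, with $\Psi=\psi/g$,*

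$$|\langle\Psi,M_{\le J}\rangle|\le q^{-10}\|\psi\|+q^{-10}\Big(\sum_k\psi(x_k)^2\Big)^{1/2}.$$

*Proof.* Write $M=\sum_WM_W$, where $M_W=\mathbb E\prod_{i\in W}(\kappa_{z_i}-1)$. Every monomial of $M_W$ involves exactly the blocks in $W$, so different $M_W$ have no monomial in common. For $b>0$, computing the norm of $M_W(\sqrt b\,\cdot)$ by means of (2) gives

$$\sum_mb^m\|(M_W)_{[m]}\|^2=(q^{\alpha b}-1)^{|W|}q^{-|I(W)|}.\tag{4}$$

We use (4) three times.

- Take $b=1$. By Lemma 5(b), $\sum\|M_W\|^2$ is $1+o(1)$ over the small sets, and $o(q^{-20})$ over the small sets that are not core.
- Take $b=1/256$, so that $\alpha b=1/(4\Delta)$. By Lemma 5(a),
$$\sum_{W\text{ not small}}\|(M_W)_{\le J}\|^2\le2\cdot256^Jq^{-n/(4\Delta^{3/2})}\le2q^{-2^{-33}n}.$$
- Take $b=2$. By Lemmas 4 and 5(c), $\sum_{W\text{ core}}\|(M_W)_{>J}\|^2=O(K2^{-J})$.

Let $M^\circ=\sum_{W\text{ core}}M_W$. The three estimates give $\|M_{\le J}\|^2\le2$ and $\|M_{\le J}-M^\circ\|\le q^{-10}$.

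Expanding the products that define the core $M_W$ shows that $M^\circ=q^{-T-20}\sum_k\pm\kappa_{x_k}$, where the sum runs over the training inputs. Since $|\Psi(x_k)|\le q^{5/2}|\psi(x_k)|$, the Cauchy–Schwarz inequality gives

$$|\langle\Psi,M^\circ\rangle|\le O\big(q^{-T-20}\,q^{5/2}\,q^{T+5}\big)\Big(\sum_k\psi(x_k)^2\Big)^{1/2}.$$

The factor in front is $O(q^{-25/2})$, which completes the proof. ∎

We also need Schur's test in the following form. Suppose that the vectors $v(z)$ of a Hilbert space have non-negative inner products, and that $\mathbb E_z\langle v(z),v(z')\rangle\le b$ for every value $z'$. Then, for every vector $w$,

$$\mathbb E\langle w,v(z)\rangle^2\le b\|w\|^2.\tag{5}$$

Indeed, $\mathbb E\,v(z)\otimes v(z)$ has the same non-zero eigenvalues as the Gram operator, whose norm is at most its largest row sum.

The next lemma shows that, at a typical $z$, a short expansion is indistinguishable from its part of low degree.

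**Lemma 8.** *Let $\Phi=\sum_{j=1}^Nc_j\kappa_{u_j}$, with arbitrary $c_j$ and $u_j$. With probability at least $1-8N2^{-J/h}$, we have $|\Phi_{>J}(z)|\le2^{-J}\|\Phi\|$.*

*Proof.* Fix a value $z'$, and let $X$ be the number of blocks on which $z$ and $z'$ agree. Then $z\cdot z'=r^2X\ge0$. By (2) and Lemma 5(a),

$$\mathbb E\,e^{z\cdot z'/128}=\mathbb E\,q^{X/(2\Delta)}=\sum_W(q^{1/(2\Delta)}-1)^{|W|}q^{-|I(W)|}\le2.$$

It follows that $\mathbb E(z\cdot z')^s\le2(128s)^s$ for every integer $s\ge1$.

Let $V_s=\operatorname{span}\{u_j^{\otimes s}:j\le N\}$, and let $\pi_s$ be the orthogonal projection onto $V_s$. Applying (5) to $v(z)=z^{\otimes s}$ and to an orthonormal basis of $V_s$ gives $\mathbb E|\pi_sz^{\otimes s}|^2\le2N(128s)^s$. By Markov's inequality, outside an event of probability at most $\sum_{s\ge\lfloor J/h\rfloor}2N2^{-s}\le8N2^{-J/h}$,

$$|\pi_sz^{\otimes s}|^2\le(256s)^s\qquad\text{for all }s\ge\lfloor J/h\rfloor.\tag{6}$$

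Assume (6), and let $m>J$. Write $m=s_1+\dots+s_h$ with $\lfloor J/h\rfloor\le s_i\le2m/h$. The tensor of $\Phi_{[m]}$ is $B=\sum_jc_ju_j^{\otimes m}/m!$, and it lies in $V_{s_1}\otimes\dots\otimes V_{s_h}$. Hence

$$|\Phi_{[m]}(z)|\le|B|\prod_{i=1}^h|\pi_{s_i}z^{\otimes s_i}|\le\frac{\|\Phi\|}{\sqrt{m!}}\Big(\frac{512m}{h}\Big)^{m/2}\le\Big(\frac e{16}\Big)^{m/2}\|\Phi\|\le2^{-m}\|\Phi\|.$$

Summing over $m>J$ proves the lemma. ∎

Set $N_q=2^{J/(2h)}$ and $\tau_q=\frac14q^{-\alpha K/2}$.

**Proposition 2.** *Let $\varphi$ be an expansion of length at most $N_q$ such that $\varphi(z)\ge-\tau_q$ for every value of $z$. On the training set of Section 4, for every $\lambda\in(0,1]$,*

$$E(\varphi)\ge\lambda q^{20}/20>q^2E(f)\ge q^2E^*.$$

*Proof.* Let $\Phi=\varphi/g$. Since $g(z)=q^{-\alpha K/2}$, we have $\Phi(z)\ge-1/4$.

Apply (5) to $v(z)=(\kappa_z)_{\le J}$. The row sums do not depend on $z'$, so they equal $\|M_{\le J}\|^2\le2$. This gives $\mathbb E\,\Phi_{\le J}(z)^2\le2\|\varphi\|^2$.

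On the event of Lemma 8 we have $\Phi_{\le J}(z)\ge-1/4-2^{-J}\|\varphi\|$. Its complement has probability at most $8\cdot2^{-J/(2h)}$, and there we use the Cauchy–Schwarz inequality. Thus

$$\langle\Phi,M_{\le J}\rangle\ge-\tfrac14-\big(2^{-J}+4\cdot2^{-J/(4h)}\big)\|\varphi\|\ge-\tfrac14-q^{-10}\|\varphi\|.$$

On the other hand, $F_0$ has degree $4\le J$, so Proposition 1 gives

$$\langle F,M_{\le J}\rangle=\mathbb E\,F_0(z)+\langle F_1,M_{\le J}\rangle=-1+o(1).$$

Let $\mathcal L=\sum_k(\varphi(x_k)-y_k)^2$. We subtract the last two displays and apply Lemma 7 to $\psi=\varphi-f$. Since $q^{-10}\|f\|=o(1)$, this gives

$$\tfrac12\le q^{-10}\big(2\|\varphi\|+\sqrt{\mathcal L}\big)\le\sqrt5\,q^{-10}\big(\|\varphi\|^2+\mathcal L\big)^{1/2}.$$

Hence $E(\varphi)\ge\lambda(\|\varphi\|^2+\mathcal L)\ge\lambda q^{20}/20$. Finally, $f$ is feasible and fits the labels exactly, so $E^*\le E(f)=O(\lambda q^{17})$. ∎

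**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there are $\delta,c,\tau_0>0$ such that the following hold for all sufficiently large $\ell$. In each part, the training set has $\ell$ examples in $\mathbb R^d$ with $d\le\ell$, its labels lie in $[0,1]$, and the conclusion holds for all $\lambda\in(0,1]$.*

*i) There is a training set on which every expansion $\varphi\ge0$ of length at most $\exp(\ell^{1/2-\varepsilon})$ has $E(\varphi)>\ell^\delta E^*$.*

*ii) For each $\tau\in(0,\tau_0]$ there is a training set on which every expansion $\varphi\ge-\tau$ of length at most $\min\{\tau^{-c},\exp(\ell^{1/2-\varepsilon})\}$ has $E(\varphi)>2E^*$.*

*Proof.* Choose $T\ge2^{23}$ with $(T-10)/(2T+11)>1/2-\varepsilon$. Set $\delta=1/(2T+11)$ and $q_\ell=\lfloor\ell^\delta\rfloor$. For large $q\le q_\ell$, both the dimension and the number of examples in Section 4 are at most $\ell$.

Repeat examples until there are exactly $\ell$. This leaves $E(f)$ unchanged and cannot decrease $E(\varphi)$. Then halve $f$ and the labels. The labels now lie in $[0,1]$, and the inequality $E(\varphi)>q^2E^*$ of Proposition 2 holds with tolerance $\tau_q/2$.

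For i), take $q=q_\ell$. Then $\ln N_q\ge q^{T-10}\ge\ell^{1/2-\varepsilon}$ and $q^2\ge\ell^\delta$.

For ii), take the largest $q\le q_\ell$ with $\tau_q/2\ge\tau$. This $q$ is large when $\tau_0$ is small and $\ell$ is large. If $q=q_\ell$, the bound on $N_q$ above applies. Otherwise $\tau>\tau_{q+1}/2$, so $\ln(1/\tau)=O(q^{T-10}\ln q)=O(\ln N_q)$. Thus $\tau^{-c}\le N_q$ for a suitable $c$. ∎

Theorems 1 and 2 together determine the exponent.

**Corollary 1.** *Fix $\lambda\in(0,1]$ and $C>1$. Let $N(\ell)$ be the least integer such that every set of $\ell$ examples, in any dimension, admits an expansion $\varphi\ge0$ of length at most $N(\ell)$ with $E(\varphi)\le CE^*$. Then*

$$N(\ell)=\exp\big(\ell^{1/2+o(1)}\big).$$

## 6 Consequences for approximate schemes

The following examples refer to the training set of Theorem 2 i).

*Example 1 (sampled constraints).* Impose $f\ge0$ at $N$ points, chosen in any way, or add a hinge penalty at these points, as suggested in [1]. The minimizer is an expansion of length at most $\ell+N$, and it satisfies $E\le E^*$. It therefore violates the constraint somewhere, unless $\ell+N>\exp(\ell^{1/2-\varepsilon})$.

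*Example 2 (sums of squares).* Build the model of [5] on $m$ arbitrary points with the kernel $e^{-|x-x'|^2/4}$. The product of two such kernels is a multiple of a translate of $g$, so the model is a non-negative expansion of length at most $m^2$. Its value of $E$ exceeds $\ell^\delta E^*$, unless $m^2>\exp(\ell^{1/2-\varepsilon})$.

*Example 3 (bounded domains and ranges).* Proposition 2 uses the constraint only at the values of $z$, which lie in the cube $[0,r]^d$. The lower bound therefore persists if non-negativity is required only on this cube. In that form it applies to the expansions produced by the tightening of [4] without a bias term. It also holds for the constraint $0\le f\le1$, which the halved target satisfies.

*Example 4 (offsets).* The linear penalty of [1] adds a positive constant to the expansion. Such a function is not in $\mathcal H$, so Theorem 2 i) does not cover it. If $E$ is measured on the expansion alone, an offset $\tau$ amounts to accepting a violation $\tau$. Lemma 1 then gives length at most $\ell+\ell/(\lambda\tau^2)$ for labels in $[0,1]$. Theorem 2 ii) shows that a power of $1/\tau$ is necessary in the worst case, until the length reaches $\exp(\ell^{1/2-\varepsilon})$.

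## 7 Conclusions

For the Gaussian kernel with quadratic loss, in unrestricted dimension and without an offset, one hard unilateral constraint raises the worst-case length of a near-optimal expansion from $\ell$ to $\exp(\ell^{1/2+o(1)})$. The lower bound is asymptotic, with very large constants, and the violations it detects are exponentially small. It shows that the approximate schemes of [1] cannot be made both exactly feasible and near-optimal by any choice of polynomially many centres. The exact power of $1/\tau$ under a tolerance $\tau$ remains open.
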